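# SPARSE SUPPORTS VERSUS MINIBATCHES: A SPECTRAL LAW FOR ENTROPIC TRANSPORT OF INTERACTING PARTICLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupling two large single-cell snapshots is affordable only if each cell is compared with a few candidate partners. The candidates can form disjoint minibatches, or one sparse graph on which all marginal constraints are imposed together. Here we determine how this choice affects the error. For entropy-regularized quadratic OT on any $q$-regular bipartite graph chosen independently of the data, we express the leading bias of the optimal value through two spectra, those of the graph and of the population coupling. The remainder is $O(q^{-2}\log^6q+n^{-1})$ for $n$ samples per snapshot, with no expansion assumption and no lower bound on $q$ in terms of $n$. To leading order, minibatches are the worst supports, and graphs with few four-cycles are the best. For Brownian motion on a $d$-dimensional torus, $d\ge3$, the ratio between the two tends to $\zeta(d/2)$ at small noise. For separated clusters it is exponentially large. We also compute the bias of the plan, and show that one edgewise reweighting cancels its leading term on graphs without four-cycles.

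## 1 INTRODUCTION

Simulation-free trajectory inference first couples two snapshots and then regresses a drift along paths joining the coupled cells (Tong et al., 2024). Any systematic error in the coupling therefore enters the regression targets. A dense coupling of $n$ cells per snapshot has $n^2$ entries, so it is usually replaced by couplings computed within minibatches (Fatras et al., 2020).

Constructive CytoBridge (CCB; Anonymous, 2026) takes another route. It reduces stochastic control with pairwise interactions to an entropy-regularized quadratic OT problem. Its Sparse mode solves this problem on a small set of proposed edges while keeping the marginal constraints of all cells. The purpose is to avoid the mismatches of minibatches, and the authors describe the resulting coupling as heuristic.

However, a partition into minibatches is itself a sparse support: it is a disjoint union of complete bipartite graphs. If every cell has $q$ candidates, any advantage of another support must come from the arrangement of its edges. **At a fixed number of edges, which support gives the most accurate coupling, and how much better is it than minibatches?**

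Here we answer this question for all regular supports chosen independently of the data. We obtain three results.

- The leading bias of the optimal value is an explicit function of the spectra of the graph and the population coupling (Theorem 1).
- This function identifies the best and worst supports and the exact gain from leaving minibatches (Corollary 1 and Section 4).
- The plan has bias of order $1/q$ on every regular support. One further solve reduces it to $O(q^{-2}\log^6q+n^{-1})$ when there are no four-cycles (Theorems 2 and 3).

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Empirical and minibatch transport.** Rigollet & Stromme (2025) prove an $O(1/n)$ bias bound for dense entropic OT with bounded support. Goldfeld et al. (2024) develop second-order limit theory. Harchaoui et al. (2024) expand discrete Schrödinger bridges in chaoses governed by the singular values of the population coupling. For complete graphs without interactions, our coefficient is the one suggested by these expansions, and we do not regard that case as new. Boïté et al. (2026) and Jeon (2026) quantify the error of the expected unregularized minibatch plan in the semidiscrete setting. All these works use complete bipartite supports.

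**Sparse Sinkhorn solvers.** The closest guarantee for randomly chosen sparse supports is that of Li et al. (2023), who sample edges independently for fixed data. With $q$ edges per point, their error bound is at best of order $q^{-1/2}$. It requires $q\gtrsim\log^4n$ and assumes that the sparse dual potentials have bounded oscillation. We instead fix the graph and sample the data. We obtain the order $1/q$ with its exact constant, and need neither condition. Duan et al. (2026) establish scaling limits of Sinkhorn-rescaled random matrices. Forde (2026) relates support topology to contraction in Sinkhorn layers, and Hsieh et al. (2026) build supports from the data.

**Borrowed techniques.** Lemma 2 refines the leverage-reducing reweighting of Cohen et al. (2015), using a trace computation in the spirit of Foster (1949). Our union bound over small exceptional edge sets follows an idea of Rothvoss (2017). The correction in Section 3.3 resembles the Bethe correction to matching entropy (Vontobel, 2013), although its coefficient is different.

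### 2.2 Entropy-Regularized Quadratic OT

Let $\mu_0,\mu_1$ be probability measures on standard Borel spaces $\mathcal X_0,\mathcal X_1$. Put $m=\mu_0\otimes\mu_1$ and $\varepsilon=2\nu>0$, where $\nu$ is the diffusion strength. With conditional paths fixed, CCB minimizes

$$
F(\pi)=\int c\,d\pi-\tfrac12Q[\pi,\pi]+\varepsilon\,\mathrm{KL}(\pi\mid m),\qquad \pi\in\Pi(\mu_0,\mu_1).\tag{1}
$$

Here $c(z)$ is the cost of the path with endpoints $z=(x_0,x_1)$, and $Q(z,z')$ is the time-integrated expectation of the pair potential $W$ along two paths. We write $Q[\sigma,\sigma']=\iint Q\,d\sigma\,d\sigma'$ and $Q\sigma=\int Q(\cdot,z')\sigma(dz')$. The norm $\|\sigma\|$ is the total mass of $|\sigma|$.

**Assumption 1.** The functions $c,Q$ are bounded and measurable, and $Q$ is symmetric. For some $\kappa\in[0,1)$, every signed measure $\sigma$ with zero marginals satisfies $Q[\sigma,\sigma]\le\kappa\varepsilon\|\sigma\|^2$.

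The inequality holds for ordinary entropic OT, where $Q=0$. It holds at any interaction strength if $-W$ is conditionally positive semidefinite, and for every $W$ with $\|W\|_\infty<2\nu$.

We impose Assumption 1 throughout. Then (1) has a unique minimizer $\pi^\star=\xi m$, and $M^{-1}\le\xi\le M$ for some $M$ (Appendix A.1). Let $h=\xi-1$, and let $\mathsf H:L^2(\mu_1)\to L^2(\mu_0)$ be the operator with kernel $h$. Its singular values $s_1\ge s_2\ge\cdots$ are smaller than one. We denote the kernel of $(\mathsf H\mathsf H^*)^{r-1}\mathsf H$ by $h_{2r-1}$ and set

$$
\tau_r=\sum_js_j^{2r}=\int h\,h_{2r-1}\,dm.
$$

In particular, $\tau_1$ is the chi-squared divergence of $\pi^\star$ from $m$.

### 2.3 Couplings on a Sparse Support

Draw $n$ samples from each marginal, all independently. Let $G$ be a fixed simple $q$-regular bipartite graph on their indices, with $q\ge2$. Its edge set $\mathcal E$ has $N=nq$ elements, and each edge $e$ carries a sample pair $z_e$. Random graphs independent of the samples are covered by conditioning.

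For edge vectors, put $\langle x,y\rangle=N^{-1}\sum_ex_ey_e$ and $\pi_w=N^{-1}\sum_ew_e\delta_{z_e}$. We identify a function of $z$ with its vector of values on the edges. The empirical couplings supported on $G$ are described by

$$
\mathcal W=\Big\{w\ge0:\ \sum_{e\ni a}w_e=q\text{ for every vertex }a\Big\}.
$$

After subtracting the constant $\varepsilon\log(n/q)$, the empirical objective of CCB becomes

$$
F_G(w)=\langle c,w\rangle-\tfrac12Q[\pi_w,\pi_w]+\varepsilon\langle w,\log w\rangle.\tag{2}
$$

Let $\hat w$ be its unique minimizer on $\mathcal W$, and put $\hat\pi=\pi_{\hat w}$. The *minibatch support* consists of $n/q$ disjoint copies of $K_{q,q}$. For $Q=0$, solving (2) on this support is exactly minibatch entropic OT. For $Q\ne0$, the interaction is still evaluated over the whole population.

Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be the singular values of the biadjacency matrix divided by $q$, and set $p_r=n^{-1}\sum_l\lambda_l^{2r}$. This is the probability that simple random walk on $G$, started uniformly, is back at its starting point after $2r$ steps. If $G$ has $C_4(G)$ four-cycles, counting closed walks gives

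$$
p_1=\frac1q,\qquad p_2=\frac{2q-1}{q^3}+\frac{4C_4(G)}{nq^4},\qquad p_1\ge p_2\ge\cdots.\tag{3}
$$

Remainders are measured by

$$
\delta=\frac{\log^6q}{q^2}+\frac{\|Q\|_\infty}{n}.
$$

Constants denoted by $C$ or $O(\cdot)$ depend only on $\varepsilon,\kappa,\|c\|_\infty$ and $\|Q\|_\infty$.

## 3 THE BIAS OF SPARSE COUPLINGS

### 3.1 Optimal Value via Two Spectra

**Theorem 1 (Spectral law).** For every $q$-regular support $G$,

$$
\mathbb E F_G(\hat w)=F(\pi^\star)+\varepsilon\Gamma_G+O(\delta),\qquad
\Gamma_G=\frac1n\sum_{l,j}\frac{\lambda_l^2s_j^2}{1-\lambda_l^2s_j^2}=\sum_{r\ge1}p_r\tau_r.\tag{4}
$$

Moreover, $\mathbb E\langle\hat w,\log(\hat w/\xi)\rangle=\Gamma_G+O(\delta)$.

The second statement shows that $\Gamma_G$ also measures the divergence of the computed edge weights from the true ones. The interaction enters the formula only through $\pi^\star$.

The proof occupies Appendices A.2–A.5. Linearizing the marginal constraints produces a sum over walks in $G$, which gives (4). The difficulty is to justify this linearization. The graph may have no useful spectral gap, and when $n$ is very large compared with $q$, some neighborhoods contain highly atypical samples. Proposition 1 resolves both problems by turning the approximate solution into a positive, exactly feasible one at negligible cost.

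**Corollary 1 (Best and worst supports).** Suppose $\pi^\star\ne m$. Then

$$
\sum_js_j^2\ \le\ q\Gamma_G\ \le\ \sum_j\frac{s_j^2}{1-s_j^2}.\tag{5}
$$

The upper bound is attained exactly by minibatch supports. Along a sequence with $q\to\infty$, the lower bound is approached if and only if $C_4(G)=o(nq^3)$.

Appendix A.5 gives the proof. Since $qp_2\le q/n+\lambda_2^2$, expanders with $\lambda_2\to0$ and $q/n\to0$ are asymptotically optimal. Global expansion is unnecessary, however, because disjoint copies of a graph have the same $\Gamma_G$.

Supports with no four-cycles exist whenever $n\ge8q^2$. Choose an odd prime $p\in[q,2q]$, and join source $i$ to the targets

$$
i+2pj+(j^2\bmod p)\pmod n,\qquad 0\le j<q.\tag{6}
$$

The offsets form the classical Erdős–Turán Sidon set. Their pairwise sums are distinct and smaller than $n$, which excludes four-cycles.

### 3.2 Bias of the Transport Plan

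Regression uses samples from the plan, so we next consider $\int g\,d\hat\pi$ for a bounded test function $g$. Call a kernel *canonical* if it integrates to zero in each variable. There is a bounded canonical kernel $k_g$, unique almost everywhere, such that

$$
k_g/\xi-\varepsilon^{-1}Q(k_gm)=g+a_0(x_0)+a_1(x_1)\tag{7}
$$

for some bounded functions $a_0,a_1$ (Appendix A.1). Define

$$
b_r(g)=2r\int k_g\,h_{2r-1}\,dm.
$$

These coefficients do not depend on $G$ and decay geometrically in $r$.

**Theorem 2 (Plan bias).** Uniformly over $\|g\|_\infty\le1$,

$$
\mathbb E\int g\,d\hat\pi=\int g\,d\pi^\star-\sum_{r\ge1}p_r\,b_r(g)+O(\delta).\tag{8}
$$

The mean absolute deviation of $\int g\,d\hat\pi$ from its expectation is $O(n^{-1/2}+\delta)$.

The proof is in Appendix A.6.

### 3.3 Removing the Leading Bias

The first term in (8) is common to all supports, and it can be removed using the computed weights alone. Define

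$$
\tilde w=\operatorname*{arg\,min}_{w\in\mathcal W}\Big\{F_G(w)-\frac{2\varepsilon}{q}\langle\hat w,w\rangle\Big\},\qquad\tilde\pi=\pi_{\tilde w}.\tag{9}
$$

In terms of the masses $\hat P_{ij}=\hat w_{ij}/N$, one solves again with cost $c_{ij}-4\nu n\hat P_{ij}$. For $Q=0$, this is Sinkhorn scaling of $\hat P_{ij}\exp(2n\hat P_{ij})$. The output is nonnegative, has the exact empirical marginals, and uses no new edges.

**Theorem 3 (One-step correction).** Theorem 2 holds for $\tilde\pi$ with the sum in (8) restricted to $r\ge2$.

**Corollary 2 (Separation from minibatches).** Fix a problem with $\pi^\star\ne m$, and let $q\to\infty$ with $q/n\to0$.

1. On every regular support, $\|\mathbb E\hat\pi-\pi^\star\|\asymp1/q$.
2. On minibatch supports, $\|\mathbb E\tilde\pi-\pi^\star\|\asymp1/q$.
3. On supports without four-cycles, $\|\mathbb E\tilde\pi-\pi^\star\|=O(\delta)$.

Both results are proved in Appendix A.6. On the support (6) with $q\asymp n^{1/4}\log^3n$, the corrected plan therefore integrates each bounded test function with mean absolute error $O(n^{-1/2})$. In the regime of Corollary 2, the uncorrected plan needs $q\gtrsim n^{1/2}$ for this accuracy, whatever the support.

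## 4 EVALUATION ON SOLVABLE MODELS

By Corollary 1, the largest factor by which a regular support can reduce the leading value bias of minibatches is

$$
\mathcal G=\frac{\sum_{r\ge1}\tau_r}{\tau_1}.
$$

We compute it in two models with $Q=0$. In both, the limit $q\to\infty$ is taken before $\nu\to0$.

### 4.1 The Gain on a Homogeneous Continuum Is a Zeta Value

Let both marginals be uniform on $\mathbb R^d/\mathbb Z^d$. Take $c=-\varepsilon\log\xi$, where $\xi$ is the kernel of $e^{\nu\Delta}$. This is the Schrödinger bridge problem for Brownian motion on the torus, and $\pi^\star=\xi m$. Fourier expansion gives

$$
\tau_r=\Theta(r\nu),\qquad\Theta(t)=\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-8\pi^2t|j|^2}.
$$

As $t\downarrow0$, Riemann sums give $\Theta(t)\sim(8\pi t)^{-d/2}$. Also, $t^{d/2}\Theta(t)$ is bounded on $(0,\infty)$. Hence $\tau_r/\tau_1\to r^{-d/2}$, and these ratios are bounded by a constant times $r^{-d/2}$ for $\nu\le1$. Dominated convergence for $d\ge3$ and Fatou's lemma for $d\le2$ yield

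$$
\lim_{\nu\downarrow0}\mathcal G=\begin{cases}\infty,&d\le2,\\ \zeta(d/2),&d\ge3.\end{cases}
$$

The limit is about $2.61$ in dimension 3, $1.04$ in dimension 10, and $1.001$ in dimension 20. In this model, rearranging edges does little in high dimension unless it is combined with the correction (9).

### 4.2 The Gain on Separated Clusters Is Exponential

Let both marginals be uniform on two points at distance $L$, with $c=\frac12|x_0-x_1|^2$. By symmetry, $\xi=1+s$ on the diagonal and $\xi=1-s$ off it, where $(1+s)/(1-s)=e^{L^2/(4\nu)}$. The only nonzero singular value is $s=\tanh(L^2/(8\nu))$, so

$$
\mathcal G=\cosh^2\!\big(L^2/(8\nu)\big).
$$

A minibatch with unequal cluster counts must send mass between the clusters. Overlapping candidate sets can pass this imbalance to other cells of the same cluster.

## 5 CONCLUSION AND LIMITATIONS

The leading bias of a sparse entropic coupling depends on its support only through random-walk return probabilities. This confirms that a global sparse support improves on minibatches, quantifies the improvement, and shows when an edgewise correction gains almost a full order in $q$.

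The results concern exact minimizers with fixed conditional paths under Assumption 1. The remainder constants can grow exponentially in $1/\nu$, so the expansions make no prediction for small $q$ at very low noise. We report no experiments. Irregular proposal graphs and the data-dependent top-$K$ pruning used by CCB are not analyzed. Pruning a regular proposal graph only shrinks the feasible set, so (4) remains a lower bound on the expected objective after pruning.

## A DERIVATIONS AND TECHNICAL DETAILS

For bounded $q$, the theorems follow by enlarging the constants, so we assume that $q$ is large. Vertices are denoted by $a,b,v$, and $Z_a$ is the sample at $a$. The norms $\|x\|_1,\|x\|_2$ of an edge vector use the uniform probability on $\mathcal E$. The norms $|x|_1,|x|_2$ are unnormalized.

Let $A$ be the $2n\times2n$ adjacency matrix divided by $q$, and let $D$ be the unsigned vertex–edge incidence matrix. Then

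$$
DD^\top=q(\mathrm{Id}+A),\qquad\|D\|_{\rm op}^2\le2q,\qquad p_r=\frac{\operatorname{tr}A^{2r}}{2n}.
$$

An edge vector $J$ is a *circulation* if $DJ=0$. It is *additive* if its entries have the form $u_a+u_b$ for $e=ab$. These two subspaces are orthogonal complements, and differences of elements of $\mathcal W$ are circulations.

### A.1 The Population Minimizer and Its Linear Response

By Pinsker's inequality and Assumption 1, $F$ is $(1-\kappa)\varepsilon$-strongly convex in total variation on $\Pi(\mu_0,\mu_1)$. It is also lower semicontinuous and bounded below, so it has a unique minimizer. The same argument applies to $F_G$ plus any linear term.

Variations along segments show that $\pi^\star$ solves ordinary entropic OT with the bounded cost $c-Q\pi^\star$. For a bounded cost, the entropic optimizer has bounded potentials that satisfy the marginal equations everywhere (Nutz, 2022). Thus

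$$
\varepsilon\log\xi=f_0(x_0)+f_1(x_1)-c+Q\pi^\star,\tag{10}
$$

where $\xi$ integrates to one in each variable and $M^{-1}\le\xi\le M$ with $M\le C$. On mean-zero functions, $\mathsf H$ acts through the nonnegative kernel $\xi-1/M$, and it annihilates constants. Schur's test gives $s_1\le1-1/M$.

To construct $k_g$, consider the form

$$
(k,k')\longmapsto\int kk'/\xi\,dm-\varepsilon^{-1}Q[km,k'm]
$$

on the canonical kernels in $L^2(m)$. It is coercive because $\|km\|^2\le\int k^2/\xi\,dm$. The Lax–Milgram theorem gives a unique $k_g$ satisfying (7), with $k_g,a_0,a_1$ of $L^2$ norm at most $C\|g\|_\infty$.

Put $g_1=g+\varepsilon^{-1}Q(k_gm)$, which is bounded. Since $k_g=\xi(g_1+a_0+a_1)$ is canonical,

$$
a_0=-\int\xi(g_1+a_1)\,d\mu_1,\qquad a_1=-\int\xi(g_1+a_0)\,d\mu_0.
$$

These formulas define versions for which all identities hold everywhere and $\|k_g\|_\infty,\|a_i\|_\infty\le C\|g\|_\infty$. □

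### A.2 Construction of an Approximate Solution

**A moment inequality.** Suppose each $f_\iota$ is a canonical function of the samples at one, two or three vertices, with $|f_\iota|\le\beta_\iota$. Suppose each vertex set occurs at most six times. Then

$$
\Big\|\sum_\iota f_\iota\Big\|_{L^p}\le Cp^{3/2}\Big(\sum_\iota\beta_\iota^2\Big)^{1/2},\qquad p\ge2.\tag{11}
$$

To see this, order the vertices and group the terms by their largest vertex. The groups $d_v$ are martingale differences, so $\|\sum d_v\|_{L^p}^2\le(p-1)\sum\|d_v\|_{L^p}^2$ (Rio, 2009). Condition on $Z_v$ within each group and repeat at most twice. Complex terms are split into real and imaginary parts.

**A perturbation parameter.** Fix a real canonical kernel $k$ with $\|k\|_\infty\le C$. In this subsection only, $h$ and $\xi$ stand for $h+tk$ and $\xi+tk$, where $t$ is complex and $|t|\le t_0=1/(2M\max\{1,\|k\|_\infty\})$. Accordingly, $\tau_r=\int hh_{2r-1}\,dm$ and $\Gamma_G=\sum_rp_r\tau_r$. Theorem 1 uses only $t=0$.

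**Sums over walks.** Extend $h$ symmetrically to $(\mathcal X_0\sqcup\mathcal X_1)^2$, with value zero on same-side pairs. Let $\circ$ denote composition of kernels with respect to $\mu_0+\mu_1$, and let $h_j$ be the $j$-fold composition of $h$. For odd $j$, this agrees with Section 2.2.

Each $h_j$ is symmetric and canonical. In $h\circ h_j$, we may replace $h$ on opposite-side pairs by $\xi-1/M$, whose absolute row integrals are at most $\alpha=1-1/(2M)$. Hence $|h_j|\le C\alpha^j$. Define

$$
H_{ab}=\sum_{j\ge1}(-1)^j(A^j)_{ab}h_j,\qquad B=\sum_{j\ge1}\alpha^jA^j.
$$

Every entry of $A^j$ is at most $1/q$, so

$$
|H_{ab}|\le CB_{ab},\qquad B_{ab}\le C/q,\qquad\sum_vB_{av}\le C,\qquad\sum_vB_{av}^2\le C/q.\tag{12}
$$

Shifting the summation index gives

$$
H_{bv}+A_{bv}h+\sum_aA_{ba}\,h\circ H_{av}=0.\tag{13}
$$

For $e=ab$, set

$$
U_a=\sum_{v\ne a}H_{av}(Z_a,Z_v),\qquad\theta_e=U_a+U_b,\qquad w^0_e=\xi_e\exp(\theta_e),
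$$

$$
R_e=h_e+\xi_e\theta_e-2h_eH_{ab}(Z_a,Z_b),\qquad\sigma^0=\pi_{w^0}-\xi m.
$$

**Lemma 1 (Properties of the approximate solution).** The following hold uniformly in $|t|\le t_0$.

(a) The entries of $\theta,w^0,R$ are bounded by $C$. Replacing one sample changes each vector by at most $Cq$ in $|\cdot|_1$, and changes $\sigma^0$ by at most $C/n$ in total variation.

(b) We have $\mathbb E\theta_e=0$. Conditionally on $z_e$, the variable $\theta_e$ has mean $O(1/q)$ and $L^p$ norm at most $C_pq^{-1/2}$. Also, $\mathbb E\|w^0-\mathbf1-R\|_2^2\le Cq^{-2}$.

(c) For deterministic $x$ and $p\ge2$, $\|\sum_ex_eR_e\|_{L^p}\le Cp^{3/2}|x|_2$.

(d) $\mathbb E|DR|_2^2\le Cn$.

(e) $\mathbb E\langle\mathbf1,w^0\rangle=1-\Gamma_G+O(q^{-2})$.

(f) If $\sigma^0,\check\sigma^0$ correspond to any two values of $t$, then $|\mathbb EQ[\sigma^0,\check\sigma^0]|\le C\delta$. Moreover, $\mathbb E\|Q\sigma^0\|_2^2\le C\delta$.

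*Proof.* (a) Boundedness follows from (12). Replacing $Z_v$ changes each of the $q$ entries at $v$ by at most $C$. It changes any other entry $ab$ by at most $C(B_{av}+B_{bv})$. Sum these bounds and use $q/N=1/n$.

(b) Each summand of $U_a$ has mean zero. Write $\theta_e=2H_{ab}(Z_a,Z_b)+Y$, where

$$
Y=\sum_{v\ne a,b}\big[H_{av}(Z_a,Z_v)+H_{bv}(Z_b,Z_v)\big].
$$

Given $z_e$, the summands of $Y$ are independent and centered. The conditional bounds follow from (11) and (12). The last assertion follows from $|w_e^0-1-R_e|\le C(|\theta_e|^2+1/q)$.

(c) For distinct $a,b,v$ with $a\sim b$, the function

$$
T_{bav}=h(Z_b,Z_a)H_{av}(Z_a,Z_v)-(h\circ H_{av})(Z_b,Z_v)
$$

is canonical in its three samples and bounded by $CB_{av}$. We have

$$
R_{ab}=h_{ab}+U_a+U_b+\sum_{v\ne a,b}\big[T_{bav}+T_{abv}+(h\circ H_{av})(Z_b,Z_v)+(h\circ H_{bv})(Z_a,Z_v)\big],\tag{14}
$$

where $h_{ab}=h(Z_a,Z_b)$. Multiply by $x_{ab}$, sum over edges, and apply (11) to each type of term. Up to constants, the sums of squared bounds are

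$$
|x|_2^2,\qquad\sum_{a,v}\Big(\sum_{b\sim a}|x_{ab}|\Big)^2B_{av}^2,\qquad\sum_{a\sim b}\sum_vx_{ab}^2B_{av}^2,\qquad\sum_{b,v}\Big(\sum_{a\sim b}|x_{ab}|B_{av}\Big)^2.
$$

Each is at most $C|x|_2^2$ by Cauchy–Schwarz and (12).

(d) Fix $b$ and average (14) over $a\sim b$. By (13), summed over $v\ne b$, the terms $h_{ab}$, $U_b$ and $(h\circ H_{av})(Z_b,Z_v)$ together contribute

$$
-\sum_aA_{ba}(h\circ H_{aa})(Z_b,Z_a)=O(1/q).
$$

The remaining terms are canonical, are indexed by $(a,v)$, and are bounded by $CA_{ba}(B_{av}+B_{bv})$. Their squared bounds sum to $O(q^{-2})$. Thus $\mathbb E|(DR)_b/q|^2\le Cq^{-2}$.

(e) Conditional independence gives $|\mathbb E[Y^3\mid z_e]|\le C\sum_v(B_{av}+B_{bv})^3\le Cq^{-2}$. The conditional fourth moment of $|\theta_e|$ is also $O(q^{-2})$. Put

$$
H^{(2)}_{ab}=\sum_vH_{av}\circ H_{vb}=\sum_{j\ge2}(j-1)(-1)^j(A^j)_{ab}h_j.
$$

Restoring the terms $v=a,b$ in $\mathbb E[Y^2\mid z_e]$ costs $O(q^{-2})$. Taylor expansion therefore gives

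$$
\mathbb E[\exp(\theta_e)\mid z_e]=1+(2H_{ab}+H^{(2)}_{ab})(Z_a,Z_b)+\tfrac12H^{(2)}_{aa}(Z_a,Z_a)+\tfrac12H^{(2)}_{bb}(Z_b,Z_b)+O(q^{-2}).
$$

Multiply by $\xi_e$, take expectations, and average over edges. The edge averages of $(A^{2r-1})_{ab}$ and of $\frac12[(A^{2r})_{aa}+(A^{2r})_{bb}]$ both equal $p_r$. In addition,

$$
\int\xi h_{2r-1}\,dm=\int h_{2r}(x,x)\,\mu_i(dx)=\tau_r.
$$

The coefficient of $p_r\tau_r$ is therefore $-2-(2r-2)+(2r-1)=-1$.

(f) Part (b) gives $\|\mathbb E\sigma^0\|\le C/q$. Reveal the samples one at a time. By (a), $\sigma^0-\mathbb E\sigma^0$ is a sum of $2n$ measure-valued martingale differences, each of norm at most $C/n$. The same holds for $\check\sigma^0$. Cross terms have mean zero, so every bounded kernel $Q'$ satisfies

$$
|\mathbb EQ'[\sigma^0,\check\sigma^0]|\le C\|Q'\|_\infty(q^{-2}+n^{-1}).
$$

This proves the first claim. For the second, fix $e$ and resample its two endpoints inside $\sigma^0$. The measure changes by $O(1/n)$ and becomes independent of $z_e$. Apply the last inequality conditionally, with $Q'=Q(z_e,\cdot)\otimes Q(z_e,\cdot)$ and conjugate values of $t$. □

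All the series above converge uniformly, so these objects are holomorphic in $t$. By Cauchy's integral formula and Minkowski's inequality, the bounds of Lemma 1 also hold for their first derivatives at $t=0$.

### A.3 Restoring the Marginal Constraints

Orthogonal projection of $R$ onto the circulations would restore the marginals, but it could create negative masses. We first modify the projection so that all its rows are short.

**Lemma 2 (Reweighting).** Let $S\subseteq\mathcal E$, and let $0<\eta<1$ satisfy $q\eta^2\ge32$. There are a set $S'\supseteq S$, a diagonal matrix $0\preceq\Omega\preceq\mathrm{Id}$, and a symmetric matrix $\mathsf P$ such that:

1. $\Omega_{ee}=0$ on $S$, and $\Omega_{ee}=1$ outside $S'$.
2. $D\Omega^{1/2}\mathsf P=D\Omega^{1/2}$, and each row of $\mathsf P$ has squared norm at most $\eta$.
3. The matrix $\mathsf P_0=q^{-1}\Omega^{1/2}D^\top D\Omega^{1/2}$ satisfies $\|\mathsf P-\mathsf P_0\|_F^2\le(2n+4|S'|)/q$.
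4. $|S'|\le2|S|+16n/(q\eta^2)$.

*Proof.* For $\rho>0$, minimize

$$
\log\det(D\Omega D^\top+\rho\,\mathrm{Id})-\eta\sum_{e\notin S}\log\Omega_{ee}
$$

over diagonal matrices with entries zero on $S$ and in $(0,1]$ elsewhere. A minimizer exists, because the first term is bounded and the second diverges when an entry tends to zero. Put

$$
X=D\Omega^{1/2},\qquad\mathsf P=X^\top(XX^\top+\rho\,\mathrm{Id})^{-1}X,\qquad S'=\{e:\Omega_{ee}<1\}.
$$

The derivative of the objective in $\log\Omega_{ee}$ is $\mathsf P_{ee}-\eta$. Hence $\mathsf P_{ee}\le\eta$ for all $e$, with equality on $S'\setminus S$. Moreover, $0\preceq\mathsf P\preceq\mathrm{Id}$, $\operatorname{tr}\mathsf P\le2n$, and $\|X-X\mathsf P\|_{\rm op}\le\sqrt\rho/2$.

Let $\rho\downarrow0$ along a subsequence on which $S'$ is constant and $\Omega,\mathsf P$ converge. The limits satisfy properties 1 and 2, since $(\mathsf P^2)_{ee}\le\mathsf P_{ee}$.

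In the limit, $\mathsf P_0\mathsf P=\mathsf P_0$ and $\operatorname{tr}\mathsf P_0\ge2(N-|S'|)/q$. Entrywise comparison with $D^\top D/q$ gives

$$
\operatorname{tr}\mathsf P_0^2\le\operatorname{tr}(\mathrm{Id}+A)^2=2n+2n/q.
$$

Therefore

$$
\|\mathsf P-\mathsf P_0\|_F^2=\operatorname{tr}\mathsf P^2-2\operatorname{tr}\mathsf P_0+\operatorname{tr}\mathsf P_0^2\le(2n+4|S'|)/q.
$$

On $S'\setminus S$, the diagonal of $\mathsf P-\mathsf P_0$ is at least $\eta-2/q\ge\eta/2$. Thus $(|S'|-|S|)\eta^2/4\le(2n+4|S'|)/q$, which gives property 4. □

**Proposition 1 (Bounded repair on any regular graph).** Let $R$ be a real random edge vector satisfying the bounds on $R$ in Lemma 1(a), (c) and (d). Let $I_0\ni0$ be a compact interval such that $\mathbb P(R_e\notin I_0)\le Cq^{-8}$ for every $e$. For each $\gamma>0$, there is a random circulation $J$ with entries in $I=I_0+[-\gamma,\gamma]$ and

$$
\mathbb E\|J-R\|_2^2\le Cq^{-2}\log^6q.
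$$

Here $C$ may also depend on $I_0$ and $\gamma$.

*Proof.* Let $\Lambda$ be the minimum of $\frac12|J-R|_2^2$ over circulations with entries in $I$. The minimizer is unique and continuous in $R$. We must show that $\mathbb E\Lambda\le CNq^{-2}\log^6q$.

**Reduction to bounded dual variables.** The zero circulation is interior to $I^{\mathcal E}$, so convex duality gives

$$
\Lambda=\max_{\vartheta\text{ additive}}\sum_e\psi_e(\vartheta_e),\qquad\psi_e(u)=\min_{j\in I}\{\tfrac12(j-R_e)^2-uj\}.
$$

Taking $j=\pm\gamma$ shows that $\psi_e(u)\le C-\gamma|u|$. Since $\Lambda\ge0$, a maximizer satisfies $|\vartheta|_1\le CN$. At most $CNq^{-6}$ of its entries exceed $q^6$ in absolute value. Consequently,

$$
\Lambda\le CNq^{-6}+\max_{|S|\le CNq^{-6}}\Lambda_S,
$$

where $\Lambda_S$ is the supremum of $\sum_{e\notin S}\psi_e(\vartheta_e)$ over additive vectors with $|\vartheta_e|\le q^6$ outside $S$.

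Each $\psi_e(u)$ is Lipschitz in $R_e$, uniformly in $u$. Replacing one sample thus changes $\Lambda_S$ by at most $Cq$. By the bounded-differences inequality, $\Lambda_S-\mathbb E\Lambda_S$ is sub-Gaussian with variance proxy $Cnq^2$. The logarithm of the number of sets $S$ is at most $CNq^{-6}\log q$. The sub-Gaussian maximal inequality (Boucheron et al., 2013) now gives

$$
\mathbb E\Lambda\le\max_S\mathbb E\Lambda_S+CNq^{-5/2}\sqrt{\log q}.\tag{15}
$$

**A circulation for each fixed set.** Fix $S$. Apply Lemma 2 with $\eta=\eta_0/\log^3q$, where the constant $\eta_0$ is chosen below. The resulting $S',\Omega,\mathsf P$ do not depend on the samples, and $|S'|\le CNq^{-2}\log^6q$. Define

$$
\tilde R=R\,\mathbf1_{\mathcal E\setminus S'},\qquad J^S=\tilde R-\Omega^{1/2}\mathsf P\tilde R.
$$

Since $\Omega^{1/2}\tilde R=\tilde R$, the vector $J^S$ is a circulation vanishing on $S$.

We have $|R-\tilde R|_2^2\le C|S'|$. Applying Lemma 1(c) row by row gives

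$$
\mathbb E|(\mathsf P-\mathsf P_0)\tilde R|_2^2\le C\|\mathsf P-\mathsf P_0\|_F^2.
$$

Furthermore,

$$
|\mathsf P_0\tilde R|_2^2\le\frac2q|D\tilde R|_2^2\le\frac4q|DR|_2^2+8|R-\tilde R|_2^2.
$$

Together with Lemma 1(d), these bounds give

$$
\mathbb E|J^S-R|_2^2\le C(|S'|+n/q)\le CNq^{-2}\log^6q.\tag{16}
$$

**Violations of the interval constraint.** Take $p=8\log q$. By Lemma 1(c), $\|(\mathsf P\tilde R)_e\|_{L^p}\le Cp^{3/2}\sqrt\eta$. Choose $\eta_0$ so that this is at most $\gamma\exp(-1)$. Using $(u-\gamma)_+\le\gamma(u/\gamma)^p$ for $u\ge0$, we obtain

$$
\mathbb E\operatorname{dist}(J^S_e,I)\le\mathbb E\operatorname{dist}(\tilde R_e,I_0)+\mathbb E\big(|(\mathsf P\tilde R)_e|-\gamma\big)_+\le Cq^{-8}.\tag{17}
$$

In the definition of $\psi_e$, take $j$ to be the point of $I$ nearest to $J^S_e$. Every additive vector satisfies $\sum_{e\notin S}\vartheta_eJ^S_e=0$, so

$$
\Lambda_S\le|J^S-R|_2^2+\sum_e\operatorname{dist}(R_e,I)^2+q^6\sum_e\operatorname{dist}(J_e^S,I).
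$$

The middle sum has expectation $O(Nq^{-8})$. Equations (15)–(17) finish the proof. □

### A.4 Stability of the Sparse Minimizer

From now on, $t=0$. Call a random edge vector $y$ *small* if $|y_e|\le C$ for all $e$ and $\mathbb E\|y\|_2^2\le C\delta$. For real random variables, write $X\approx Y$ if $\mathbb E|X-Y|\le C\delta$. Put $\sigma_w=\pi_w-\pi^\star$.

Apply Proposition 1 with $I_0=[1/(2M)-1,M]$ and $\gamma=1/(4M)$. Its tail hypothesis follows from $|R_e-h_e|\le C(|\theta_e|+1/q)$ and Lemma 1(b) with $p=16$. We obtain $\bar w=\mathbf1+J\in\mathcal W$ such that

$$
1/(4M)\le\bar w_e\le M+2,\qquad\bar w-w^0\text{ is small}.\tag{18}
$$

The entries of $w^0$ are also bounded above and away from zero, so $\log(\bar w/w^0)$ is small.

**Lemma 3 (Stability).** Let $\chi$ be small, and let $w$ minimize $F_G(w)-\varepsilon\langle\chi,w\rangle$ on $\mathcal W$. Put $\ell=\log(w/w^0)$ and $\beta=\chi+\varepsilon^{-1}Q\sigma_w$. Then $\ell-\beta$ is additive, $\beta$ is small, and every small $y$ satisfies

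$$
\|w-w^0\|_1^2\approx0,\qquad\langle|y|,|w-w^0|\rangle\approx0.\tag{19}
$$

In addition,

$$
\|w-w^0-w^0\ell\|_1\approx0,\qquad\langle w,\ell\rangle\approx1-\langle\mathbf1,w^0\rangle.\tag{20}
$$

*Proof.* The minimizer is positive, because $\mathbf1$ is feasible and $u\log u$ has slope $-\infty$ at zero. The first-order condition and (10) show that $\log(w/\xi)-\beta$ is additive. Since $\theta$ is additive, so is $\ell-\beta$.

Let $\bar\ell=\log(w/\bar w)$ and $\mathcal D=\langle\bar\ell,w-\bar w\rangle$. Pinsker's inequality gives $\mathcal D\ge\|w-\bar w\|_1^2$. Pair $\ell-\beta$ with the circulation $w-\bar w$, and apply Assumption 1 to $\pi_w-\pi_{\bar w}$. This yields

$$
(1-\kappa)\mathcal D\le\langle y_0,w-\bar w\rangle,\qquad y_0=\chi+\varepsilon^{-1}Q\sigma_{\bar w}+\log(w^0/\bar w).
$$

The vector $y_0$ is small by (18) and Lemma 1(f).

Write $\varphi(u)=u(\exp u-1)$. For $|y|\le C$ and any fixed $\rho>0$,

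$$
|y|\,|\exp u-1|\le\rho\varphi(u)+C_\rho y^2.\tag{21}
$$

This is immediate when $|u|\ge C/\rho$, and it follows from Young's inequality on the remaining bounded interval. Also,

$$
\varphi(u)=(\exp u-1-u)+(u\exp u-\exp u+1),\tag{22}
$$

and both summands are nonnegative. Hence $|yu|\le C\varphi(u)+Cy^2$ as well.

Apply (21) with $u=\bar\ell_e$ and $\rho=(1-\kappa)/2$, and weight it by $\bar w_e$. This gives $\mathcal D\le C\|y_0\|_2^2$, so $\mathcal D\approx0$. The first part of (19) follows, and $\beta$ is small by Lemma 1(f). Expanding

$$
\langle w^0,\varphi(\ell)\rangle=\big\langle\bar\ell+\log(\bar w/w^0),\ (w-\bar w)+(\bar w-w^0)\big\rangle
$$

and using the same pointwise inequalities gives $\langle w^0,\varphi(\ell)\rangle\approx0$. With $u=\ell_e$, (21) proves the rest of (19), and (22) proves (20). □

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Substitute (10) into (1) and (2). The plan $\hat\pi$ has the empirical marginals, so the contributions of $f_0,f_1$ cancel in expectation. Thus

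$$
\mathbb EF_G(\hat w)-F(\pi^\star)=\varepsilon\,\mathbb E\langle\hat w,\log(\hat w/\xi)\rangle-\tfrac12\mathbb EQ[\sigma_{\hat w},\sigma_{\hat w}].
$$

Apply Lemma 3 with $\chi=0$. Since $\theta$ is additive, (20) gives

$$
\langle\hat w,\log(\hat w/\xi)\rangle=\langle\mathbf1,\theta\rangle+\langle\hat w,\ell\rangle\approx\langle\mathbf1,\theta\rangle+1-\langle\mathbf1,w^0\rangle.
$$

By Lemma 1(b) and (e), the expectation is $\Gamma_G+O(\delta)$. Finally,

$$
Q[\sigma_{\hat w},\sigma_{\hat w}]=Q[\sigma^0,\sigma^0]+2\langle Q\sigma^0,\hat w-w^0\rangle+O(\|\hat w-w^0\|_1^2).
$$

Its expectation is $O(\delta)$ by Lemma 1(f) and (19). The two expressions for $\Gamma_G$ agree by summing a geometric series. □

*Proof of Corollary 1.* Inequality (5) follows from $0\le p_r\le p_1=1/q$. All $\tau_r$ are positive, so the upper bound is attained exactly when every $\lambda_l$ is zero or one. Since $\sum_l\lambda_l^2=n/q$, this means that the singular value one has multiplicity $n/q$. Equivalently, $G$ has $n/q$ components. Each component has at least $q$ vertices on each side, so this happens exactly when every component is $K_{q,q}$.

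For the lower bound, note that

$$
qp_2\tau_2\le q\Gamma_G-\tau_1\le qp_2\sum_{r\ge2}\tau_r,
$$

and apply (3). □

### A.6 Proofs of Theorems 2 and 3 and Corollary 2

*Proof of Theorems 2 and 3.* Take $k=k_g$ in Appendix A.2. Let $\theta',R',w',\sigma'$ be the derivatives of $\theta,R,w^0,\sigma^0$ at $t=0$. Then $\theta'$ is additive and centered, and

$$
w'=w^0(k/\xi+\theta'),\qquad\pi_{w'}=km+\sigma'.
$$

The integral defining $\tau_r$ has $2r$ factors of $h$ arranged in a cycle, so its derivative is $b_r(g)$. Differentiating Lemma 1(e) gives

$$
\mathbb E\langle\mathbf1,w'\rangle=-\sum_{r\ge1}p_rb_r(g)+O(q^{-2}).\tag{23}
$$

The vector $R'$ is bounded and satisfies Lemma 1(a), (c) and (d). Apply Proposition 1 with an interval containing its range. Since $w'-R'$ is small by Lemma 1(b), we obtain a bounded circulation $J'$ such that $J'-w'$ is small.

Let $w,\chi,\ell,\beta$ be as in Lemma 3. Then

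$$
\langle k/\xi+\theta',w-w^0\rangle\approx\langle J'/w^0,w-w^0\rangle\approx\langle J',\ell\rangle=\langle J',\beta\rangle\approx\langle w',\beta\rangle.
$$

The four steps use (19), (20), orthogonality, and the smallness of $\beta$, respectively. Since $\langle\theta',w\rangle=\langle\theta',\mathbf1\rangle$, it follows that

$$
\langle k/\xi,w\rangle\approx\langle\mathbf1,w'-\theta'\rangle+\langle w',\chi\rangle+\varepsilon^{-1}Q[km+\sigma',\sigma_w].
$$

The vector $Q\sigma'$ is small, so (19) gives $Q[\sigma',\sigma_w]\approx Q[\sigma',\sigma^0]$. Now integrate (7) against $\sigma_w$. We have $\int(k/\xi)\,d\pi^\star=0$, and $\pi_w$ has the same marginals as $\pi_{\mathbf1}$. Therefore

$$
\int g\,d\sigma_w\approx\langle\mathbf1,w'-\theta'\rangle+\langle w',\chi\rangle+\varepsilon^{-1}Q[\sigma',\sigma^0]-\int(a_0+a_1)\,d\sigma_{\mathbf1}.\tag{24}
$$

The last term is centered, and $\mathbb EQ[\sigma',\sigma^0]=O(\delta)$ by Lemma 1(f).

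**The uncorrected plan.** With $\chi=0$, equations (23) and (24) prove (8). Replacing one sample changes the right side of (24) by $O(1/n)$. Its standard deviation is thus $O(n^{-1/2})$ by the Efron–Stein inequality. This completes the proof of Theorem 2.

**The corrected plan.** Take $\chi=2\hat w/q$, so that $w=\tilde w$. Then $0\le\chi_e\le2$ and $\|\chi\|_1=2/q$. The constant vector $\mathbf1/q$ is small, so (19) for $\hat w$ gives $q^{-1}\|\hat w-w^0\|_1\approx0$. Since

$$
\|\chi\|_2^2=\frac2q\langle\chi,\hat w\rangle\le\frac C{q^2}+\frac4q\|\hat w-w^0\|_1,
$$

the vector $\chi$ is small, and (24) applies. The same estimate gives $\langle w',\chi\rangle\approx\frac2q\langle w',w^0\rangle$.

Now $w'w^0=\xi^2\exp(2\theta)(k/\xi+\theta')$. Given $z_e$, both $\theta_e$ and $\theta'_e$ are bounded and have mean and second moment $O(1/q)$. Hence

$$
\frac2q\,\mathbb E\langle w',w^0\rangle=\frac2q\int\xi k\,dm+O(q^{-2})=p_1b_1(g)+O(q^{-2}).
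$$

This cancels the term $r=1$ in (23). The quantity $\frac2q\langle w',w^0\rangle$ also has bounded differences $O(1/n)$, so the deviation bound is unchanged. □

*Proof of Corollary 2.* For $\|g\|_\infty\le1$, we have $\sum_r|b_r(g)|\le C$. Taking suprema over $g$ in Theorems 2 and 3 gives

$$
\|\mathbb E\hat\pi-\pi^\star\|\le C(p_1+\delta),\qquad\|\mathbb E\tilde\pi-\pi^\star\|\le C(p_2+\delta).
$$

For the lower bounds, use the bounded function $g=h/\xi-\varepsilon^{-1}Q(hm)$. It has $k_g=h$, so $b_r(g)=2r\tau_r>0$. The two biases on this function have absolute values at least $2p_1\tau_1-C\delta$ and $4p_2\tau_2-C\delta$, respectively.

In the stated regime, $\delta=o(1/q)$. Finally, $p_2=1/q$ for minibatches, while $p_2\le2/q^2$ when there are no four-cycles. □
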